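# A Critical Label Imbalance for Maximum Likelihood in High-dimensional Gaussian Mixtures with Abundant Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized maximum likelihood estimation (RMLE) for a high-dimensional Gaussian mixture has a phase with replica symmetry breaking (RSB). In this phase, state evolution does not determine when the global maximizer becomes correlated with the signal. We locate this boundary in two settings.

The main result concerns two clusters with unknown centers, identity covariance and known weights $\rho$ and $1-\rho$. The number of samples per dimension $\alpha$ is a sufficiently large constant, the fitted separation is bounded, and the regularization is at most $\ell_0\sqrt\alpha$ with $\ell_0<2$. If $\rho(1-\rho)>1/\sqrt{24}$, RMLE detects the signal exactly above the spectral threshold. If $\rho(1-\rho)<1/\sqrt{24}$, it needs a strictly larger signal-to-noise ratio, and we compute the excess to leading order in $1/\alpha$. Principal component analysis can therefore succeed where the exact maximizer of the correctly specified likelihood is asymptotically orthogonal to the signal. The cause is a change from full to one-step RSB.

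For the balanced mixture with opposite centers, we determine the undetected, random and detected phases at every $\alpha$ and every regularization strength.

**Keywords:** Statistical inference, Gaussian mixture, Replica symmetry breaking

## 1 Introduction

Semi-supervised learning is most attractive when labels are scarce and unlabeled points are plentiful. An estimator must then extract the cluster structure almost entirely from the unlabeled points. The Gaussian mixture model is the basic setting in which to ask whether maximum likelihood can do this.

Gu and Obuchi [1] compared $\ell_2$-regularized maximum likelihood estimation (RMLE) with Bayes-optimal inference in this model, using approximate message passing and state evolution. They found RMLE to be nearly optimal when it is well tuned and unlabeled data are abundant. With few labels and weak regularization, however, their phase diagram contains a region of replica symmetry breaking (RSB). The boundary between informative and uninformative estimates runs through this region, and they point out that their analysis does not locate it correctly.

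The natural benchmark is principal component analysis (PCA). With $\alpha$ samples per dimension and signal-to-noise ratio $s$, PCA is informative exactly when $s\sqrt\alpha>1$. We ask whether the global maximizer of the likelihood does as well. For large $\alpha$ the answer depends on the class proportions, and it changes when the smaller class has weight about $0.286$.

Section 2 reviews earlier work and summarizes the results. Section 3 sets up the problem and a variational formula for the maximal likelihood. Section 4 states and proves the theorems, and Section 5 concludes. The Appendix proves the variational formula.

## 2 Related work and main results

### 2.1 Related work

The statistical mechanics of maximum likelihood for mixtures goes back to Barkai and Sompolinsky [2]. The spectral threshold is established in [3, 4], and Bayes-optimal performance is studied in [5, 6]. These results do not determine the threshold of the likelihood maximizer under RSB.

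For the Sherrington–Kirkpatrick (SK) model, Toulouse [7] argued that marginal stability fixes the ferromagnetic boundary. The corresponding prediction for maximum likelihood synchronization is in [8]. Lopatto [9] proved full RSB for the zero-field SK model. Pei [10] then proved that the SK boundary is vertical at positive temperature, and that the boundary is reentrant for $p$-spin models with $p\ge3$. Our link between marginality and detection follows this line of thought. Like Pei's computer-assisted argument, our Lemma 7 excludes a gap at the origin using concavity of the magnetization, though the inequality and its proof are different.

Parisi formulas were recently obtained for spherical perceptrons [11, 12] and Hopfield models [13, 14]. Proposition 1 is such a formula with a sample-dependent field, and we include a proof for completeness.

For spherical mixed $p$-spin models with covariance $\xi$, concavity or convexity of $(\xi'')^{-1/2}$ distinguishes full from one-step RSB [15, 16]. Montanari and Zhou [17] relate empirical risk landscapes at large $\alpha$ to these models. We prove an analogue of that criterion at finite $\alpha$.

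### 2.2 Main results

Theorem 1 treats a mixture with unknown location whose centers lie along one unknown direction, with a known bounded latent law. It assumes large $\alpha$, bounded fitted separation, and regularization at most $\ell_0\sqrt\alpha$ with $\ell_0<2$. Let $\kappa_3,\kappa_4$ be the cumulants of the standardized latent variable, and put
$$\Delta=3\kappa_3^4-2\kappa_4^2 .$$
If $\Delta<0$, the threshold of RMLE is exactly $s=\alpha^{-1/2}$. If $\Delta>0$, it is strictly larger. Without regularization it is then
$$s=\alpha^{-1/2}\Big(1+\frac{\Delta+o(1)}{12\,\alpha}\Big).$$
For two clusters, $\Delta=(\rho(1-\rho))^{-2}-24$.

Theorem 2 treats the balanced baseline case of [1] at every $\alpha$. It also shows that a class of convex objectives, including symmetric $k$-means, attains the spectral threshold there. Corollary 3 transfers both results to a vanishing proportion of labeled data.

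## 3 Formulation

### 3.1 Problem setting

We observe
$$x_i=\mu_0+y_i\theta+z_i\in\mathbb R^N,\qquad i\le M,\qquad M/N\to\alpha .$$
The $z_i$ are independent standard Gaussian vectors, and $|\theta|^2=s>0$. The hidden variables $y_i$ are independent of the noise. They are independent copies of a bounded variable $y$ with known law, $\mathbb Ey=0$ and $\mathbb Ey^2=1$.

For two clusters with $v=\rho(1-\rho)$, we have $\kappa_3^2=1/v-4$ and $\kappa_4=1/v-6$. This gives $\Delta=v^{-2}-24$.

RMLE maximizes
$$L(\mu,w)=\frac1N\sum_{i\le M}\log\mathbb E_y\,e^{-|x_i-\mu-yw|^2/2}-\frac\lambda2|w|^2 \tag{1}$$
over $\mu\in\mathbb R^N$ and $|w|\le R$, where $R>0$ is any fixed constant.

In [1] the two centers are known to be opposite. Imbalance then makes the sample mean informative and removes the threshold. With unknown location, as in (1), the threshold remains.

The *baseline case* has $\mu_0=0$ known and $y=\pm1$ with equal probabilities. Up to a constant, its objective is
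$$L_0(w)=\frac1N\sum_{i\le M}\log\cosh(x_i\cdot w)-\frac{M/N+\lambda}2|w|^2,\qquad w\in\mathbb R^N. \tag{2}$$
This is the objective of [1] at unit noise variance, with their vectors divided by $\sqrt N$.

A *$\nu$-maximizer* is a point whose value is within $\nu$ of the maximum. In the following definitions, the conclusions hold with probability tending to one.

- An objective is in the **detected phase** if, for some $c,\nu>0$, every $\nu$-maximizer has $|w\cdot\theta|\ge c$.
- It is in the **random phase** if there is $c>0$ such that, for every $c'>0$ and some $\nu>0$, every $\nu$-maximizer has $|w|\ge c$ and $|w\cdot\theta|\le c'$.
- It is in the **undetected phase** if, for every $c'>0$ and some $\nu>0$, every $\nu$-maximizer has $|w|\le c'$.

### 3.2 Variational formula

For a Lipschitz function $\psi$ and $a^2\le T$, define the limit in probability
$$\mathcal E_\psi(T,a)=\lim_{N\to\infty}\ \max_{|w|^2=T,\ w\cdot\theta=a\sqrt s}\ \frac1N\sum_i\psi\big(w\cdot(x_i-\mu_0)\big).$$
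The matrix with rows $x_i-\mu_0$ has norm $O(\sqrt N)$ with high probability. All constrained maxima used below are therefore equicontinuous in their scalar parameters, and pointwise limits and bounds are uniform on compact sets.

Let $\beta\ge2$ and $a^2<T$. Call $\gamma:[0,T]\to[0,\beta]$ *admissible* if it is nondecreasing, right-continuous and zero on $[0,a^2)$. Put $\chi(t)=\int_t^T\gamma$ and $X_0=a\sqrt s\,y$. Let $\Phi$ solve
$$\Phi_t+\tfrac12\big(\Phi_{uu}+\gamma(t)\Phi_u^2\big)=0,\qquad \Phi(T,u)=\psi(u),$$
and set
$$P(\gamma)=\alpha\,\mathbb E\Phi(0,X_0)+\frac12\int_{a^2}^T\Big(\frac1{\chi(t)}-\frac1{\beta(T-t)}\Big)dt. \tag{3}$$
The integrand is nonnegative. A minimizer exists by compactness and Fatou's lemma. Finiteness of (3) forces $\gamma(T-)=\beta$.

**Proposition 1.** *Suppose all derivatives of $\psi$ of positive order are bounded. Then $\mathcal E_\psi(T,a)$ exists, and*
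$$|\mathcal E_\psi(T,a)-\min_\gamma P(\gamma)|\le C\beta^{-1}\log\beta,$$
*where $C$ depends only on $\alpha$, $T$ and the Lipschitz constant of $\psi$.*

The proof is in the Appendix. Existence for general Lipschitz $\psi$ follows by uniform approximation.

### 3.3 Stationarity and response to the signal

We use the standard calculus for the Parisi equation [18, 19]. Let $dX=\gamma\Phi_u\,dt+dB$, with $B$ a Brownian motion, and put $U_k=\partial_u^k\Phi(t,X_t)$ and $\Gamma=\mathbb EU_1^2$. Then $U_1$ is a martingale, and Itô's formula gives
$$\Gamma'=\mathbb EU_2^2,\qquad \Gamma''=\mathbb E[U_3^2-2\gamma U_2^3],\qquad (\mathbb EU_3^2)'=\mathbb E[U_4^2-6\gamma U_2U_3^2]. \tag{4}$$
The first variation of $\mathbb E\Phi(0,X_0)$ is $\frac12\int\Gamma\,\delta\gamma$. Hence that of $P$ is $\frac12\int D\,\delta\gamma$, where
$$D(t)=\alpha\Gamma(t)-\int_{a^2}^t\chi^{-2}.$$

For a minimizer, let $\mathcal S$ be the support of $d\gamma$ in $[a^2,T)$, and let $t_0=\min\mathcal S$. Moving mass of $d\gamma$ shows that every point of $\mathcal S$ maximizes $t\mapsto\int_{a^2}^tD$ on $[a^2,T)$. Since $D(a^2)\ge0$, we obtain
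$$D(t)=0,\qquad D'(t)\le0,\qquad \int_{t'}^tD\ge0\qquad (t\in\mathcal S,\ a^2\le t'<T). \tag{5}$$
In particular,
$$\alpha\chi(0)^2\,\Gamma(t_0)=t_0-a^2. \tag{6}$$

**Lemma 2.** *Let $\psi$ be as in Proposition 1, convex and not affine. Write $P_*(a)=\min P$. For a minimizer at $a\ne0$, put*
$$\Lambda=a^{-1}\alpha\chi(0)\sqrt s\ \mathbb E[y\,\Phi_u(0,X_0)].$$

1. $P_*(a)-P_*(0)\ge\alpha\,\mathbb E[\Phi(0,X_0)-\Phi(0,0)]-a^2/(2\chi(0))$.
2. *With the sign of $a$ fixed, the upper right derivative of $P_*$ in $a^2$ is at most*
$$\frac{\Lambda-1}{2\chi(0)}+\frac1{2\beta(T-a^2)}.$$
3. *There is $s_1>0$, depending only on the law of $y$, such that $\Lambda^2\le\alpha s^2(1-a^2/(2T))$ for $s\le s_1$. For $y=\pm1$ one can take $s_1=\infty$.*

*The same holds if $P$ is also minimized over a linear term $\eta u$ added to $\psi$.*

*Proof.* For (1), use the minimizer at $a$ as a trial at $0$.

For (2), $\Phi(t_0,\cdot)$ has the same asymptotic slopes as $\psi$, so $\Gamma(t_0)>0$. By (6), $t_0>a^2$. Thus $\gamma$ stays admissible when $a^2$ is increased slightly, and we differentiate (3) at fixed $\gamma$.

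For (3), let $q(r)=\mathbb E\big(\mathbb E[y\mid\sqrt r\,y+z]\big)^2$, with $z$ standard normal. Then $q(0)=0$ and $q'(r)=\mathbb E\,\mathrm{Var}(y\mid\sqrt r\,y+z)^2$. Since $y$ is bounded, $q''$ is bounded. Thus $q(r)\le r+Kr^2$, with $K=0$ for $y=\pm1$.

We have $\mathbb E[y\Phi_u(0,X_0)]=\mathbb E[yU_1(t_0)]$ and $X_{t_0}=X_0+B_{t_0}$. Cauchy–Schwarz and (6) give
$$\Lambda^2\le\frac{\alpha s(t_0-a^2)}{a^2}\,q\Big(\frac{sa^2}{t_0}\Big)\le\alpha s^2\Big(1-\frac{a^2}{t_0}\Big)\Big(1+\frac{Ksa^2}{t_0}\Big).$$
Take $s_1=1/(2K)$. When a linear term is present, keep $\eta$ fixed in the trials. ∎

## 4 Theoretical results

**Theorem 1 (critical imbalance).** *Fix the law of $y$ with $\Delta\neq0$, and fix $R>0$, $\ell_0\in[0,2)$ and $\delta\in(0,1)$. There is $\alpha_0$ such that the following holds for the objective (1), whenever $\alpha\ge\alpha_0$ and $\lambda=\ell\sqrt\alpha$ with $0\le\ell\le\ell_0$.*

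1. *If $\Delta<0$, RMLE is in the random phase for $s\sqrt\alpha\le1$, and in the detected phase for $s\sqrt\alpha>1$.*
2. *If $\Delta>0$, put*
$$g=\frac{(2-\ell)^2\,\Delta}{48\,\alpha}.$$
*RMLE is in the random phase for $s\sqrt\alpha\le1+(1-\delta)g$, and in the detected phase for $s\sqrt\alpha\ge1+(1+\delta)g$.*

When $s\sqrt\alpha>1$, the first principal component has limiting squared correlation $(\alpha s^2-1)/(\alpha s^2+s)>0$ with $\theta$ [3, 4]. Part 2 therefore gives an interval of $s$ in which PCA succeeds and global likelihood maximization fails. It applies, for example, to class weights $1/4$ and $3/4$.

For the baseline case, let $\mathcal G$ be the class of even, convex, Lipschitz functions whose derivative is concave on $(0,\infty)$. It contains $\log\cosh u$. It also contains $|u|$, which gives $k$-means with centers $\pm w$.

**Theorem 2 (baseline case).** *Let $\mu_0=0$, $y=\pm1$, and let $\alpha>0$ be arbitrary.*

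1. *Let $\psi\in\mathcal G$ be nonconstant. On any sphere $|w|^2=T>0$, the objective $N^{-1}\sum_i\psi(x_i\cdot w)$ is in the random phase for $s\sqrt\alpha\le1$, and in the detected phase for $s\sqrt\alpha>1$.*
2. *Put $\lambda_c=1+2\sqrt\alpha$ if $s\sqrt\alpha\le1$, and $\lambda_c=1+\alpha s+1/s$ otherwise. The objective (2) is in the undetected phase for $\lambda\ge\lambda_c$. For $0\le\lambda<\lambda_c$, it is in the random phase if $s\sqrt\alpha\le1$, and in the detected phase if $s\sqrt\alpha>1$.*

In the baseline diagram of [1], the boundary between zero and nonzero overlap inside the RSB region is thus the line $\alpha=s^{-2}$.

### 4.1 Impact of label imbalance: proof of Theorem 1

Put $\varepsilon=\alpha^{-1/2}$. In this subsection, $o(1)$ refers to $\alpha\to\infty$ and is uniform in the other parameters. The constants $c,C$ do not depend on $\alpha$ or $\beta$. We take $\beta$ large after fixing $\alpha$, $T$ and a positive lower bound on $T-a^2$.

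#### 4.1.1 Eliminating the location

Let $\psi_T(u)=\log\mathbb E_y e^{yu-y^2T/2}$, and let $\bar x$ be the sample mean. For $|w|^2=T$, the stationarity equation in $\mu$ gives $\mu=\bar x-mw$ with $|m|\le\|y\|_\infty$. Up to a constant, (1) becomes
$$\frac1N\sum_i\psi\big(w\cdot(x_i-\bar x)\big)-\frac MN\frac{Tm^2}2-\frac{\lambda T}2,\qquad \psi(u)=\psi_T(u+Tm). \tag{7}$$
Define the continuous function
$$\mathcal V(T,a,m)=\min_{|\eta|\le\|y\|_\infty}\mathcal E_{\psi+\eta u}(T,a)-\frac{\alpha Tm^2}2-\frac{\lambda T}2 .$$

This is an asymptotic upper bound on the maximum of (7) at given $(T,a,m)$. Indeed, a maximizer can be chosen as a function of the $y_i$ and the $z_i-\bar z$. It is then independent of $\bar z$, so $w\cdot(\bar x-\mu_0)\to0$. At this point neither the centering nor the term $\eta u$ changes the limiting value.

We next consider the linear term in (3). Adding $\eta u$ to $\psi$ replaces $\Phi(0,u)$ by
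$$\eta u+\tfrac12\eta^2\chi(0)+\Phi(0,u+\eta\chi(0)). \tag{8}$$
So a joint minimizer $(\gamma,\eta)$ over all real $\eta$ has $|\eta|\le\|y\|_\infty$. From now on $\Phi$ includes the linear term. Stationarity in $\eta$ gives
$$\mathbb E\Phi_u(0,X_0)=0. \tag{9}$$

Let $z$ be standard normal, $Y=\sqrt T z+X_0$ and $K=\|y\|_\infty^2$, so that $0\le\psi''\le K$. Take the trial $\gamma=\beta\mathbf 1_{[T-\varepsilon/\beta,T]}$ and $\eta=-\mathbb E\psi'(Y)$. Bounding $\psi$ by its quadratic Taylor majorant on the last time interval gives, as $\beta\to\infty$,
$$\min_\eta\mathcal E_{\psi+\eta u}\le\alpha\,\mathbb E\psi(Y)+\frac{\sqrt\alpha}2\Big(\frac{\mathrm{Var}\,\psi'(Y)}{1-K\varepsilon}+T-a^2\Big). \tag{10}$$

We call the parameter range $0<T\le3\varepsilon$, $a^2<T$, $sa^2\le2\varepsilon T$ the *window*.

**Lemma 3.** *In the window, a joint minimizer has $\chi(0)\le5\varepsilon$. The derivatives $\partial_u^k\Phi$, $1\le k\le5$, are bounded by $C$, and*
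$$(\Phi_{uu},\Phi_{uuu},\Phi_{uuuu})(t,u)=(1,\kappa_3,\kappa_4)+O(\sqrt\varepsilon+|u|). \tag{11}$$
*Moreover, $\mathcal V$ is the exact limit of the constrained maximum of (7) in the window.*

*Proof.* First consider any $\gamma$ with $\chi(0)\le5\varepsilon$. The comparison principle gives $|\Phi_u|\le C$ and $0\le\Phi_{uu}\le K/(1-5K\varepsilon)$.

For $k\ge3$, the drift of $U_k$ is $\gamma$ times a quadratic polynomial in $U_2,\dots,U_k$ that is affine in $U_k$. Gronwall's inequality bounds these derivatives inductively. For $k=2,3,4$ it follows that
$$\partial_u^k\Phi(t,u)=\mathbb E[\psi^{(k)}(X_T)\mid X_t=u]+O(\varepsilon).$$
Since $\psi_0$ is the cumulant generating function of $y$, this proves (11).

Itô's formula along $X_0+B_t$, with the Gaussian inequality $\mathrm{Var}f(B_t)\ge t(\mathbb Ef'(B_t))^2$, gives
$$\mathbb E\Phi(0,X_0)-\mathbb E\psi(Y)=\frac12\int_0^T\gamma\,\mathbb E\Phi_u(t,X_0+B_t)^2\,dt\ge\frac{1-o(1)}2\int_0^Tt\gamma(t)\,dt. \tag{12}$$

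Suppose a minimizer had $\chi(0)>5\varepsilon$. Scaling $\gamma$ down to total integral $5\varepsilon$ lowers $\Phi$. The scaled function is nondecreasing, so $\int t\gamma\ge5\varepsilon T/2$. Hence
$$P\ge\alpha\mathbb E\psi(Y)+(5/4-o(1))\sqrt\alpha\,T.$$
This contradicts (10), because $\mathrm{Var}\,\psi'(Y)=(1+o(1))T$.

Finally, let $\eta_*$ be a limit point of the minimizing slopes as $\beta\to\infty$. Equations (8) and (9) give
$$\mathcal E_{\psi+(\eta_*+h)u}\le\mathcal E_{\psi+\eta_*u}+C\alpha h^2$$
for both signs of $h$. Letting $h\to0$, the maximizers of the uncentered problem at $\eta_*$ must satisfy $w\cdot(\bar x-\mu_0)\to0$. They attain $\mathcal V$ in (7). ∎

#### 4.1.2 The optimal radius

**Lemma 4.** *Every maximizer of $\mathcal V(\cdot,0,\cdot)$ has $T=(2-\ell+o(1))\varepsilon$. If $s\sqrt\alpha\le1+C/\alpha$, the same holds for every maximizer of $\mathcal V$.*

*Proof.* The quantity
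$$k(T,m)=Tm^2/2-\mathbb E\psi_T(\sqrt Tz+Tm)$$
is the relative entropy of $\mathcal N(0,1)$ with respect to the law of $z+\sqrt T(y-m)$. It is positive for $T>0$.

The identity $\frac d{dT}\mathbb E\psi_T(\sqrt Tz)=-\frac12\mathbb E\psi_T'(\sqrt Tz)^2$ and Taylor expansion in $Tm$ give
$$k=(1+O(\sqrt T))\,(T^2/4+Tm^2/2).$$
By compactness, $k\ge cT^2$ for $T\le R^2$.

In both cases of the lemma, (10) now gives $\mathcal V\le-c\alpha T^2+C\sqrt\alpha\,T$. Since $\mathcal V=0$ at $T=0$, a maximizer has $r:=\sqrt\alpha\,T\le C$. In this range,
$$\mathbb E\psi(Y)=\mathbb E\psi(\sqrt Tz)+(1+o(1))sa^2/2,$$
and (10) yields
$$\mathcal V\le r(1-\ell/2)-r^2/4+o(1).$$

The matching lower bound holds at $a=m=0$, $r=2-\ell$. It follows by inserting (12) in (3) and using $\int t\gamma=\int\chi$ and $\alpha\chi+1/\chi\ge2\sqrt\alpha$. Hence $r=2-\ell+o(1)$ at every maximizer. ∎

#### 4.1.3 Full or one-step RSB

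Define the stability margin
$$\omega=1-\sqrt\alpha\,\chi(0)\,\Gamma'(0)^{1/2}.$$

**Proposition 5.** *Consider a joint minimizer in the window. The limits $a\to0$ below are taken at fixed $\alpha,T,m,s$, uniformly in large $\beta$.*

1. *If $\Delta<0$, then $\mathcal S$ is an interval, and $\omega\to0$ as $a\to0$.*
2. *If $\Delta>0$, then $\mathcal S$ has at most two points, and*
$$\omega\ge c|a|,\qquad \omega\ge(1-o(1))\frac{\Delta T^2}{48},\qquad \limsup_{a\to0}\omega\le(1+o(1))\frac{\Delta T^2}{48}.$$

*At $a=0$, the interval in (1) is nondegenerate, and the set in (2) has exactly two points.*

*Proof.* Put $H=(\Gamma')^{-1/2}-\sqrt\alpha\,\chi$. Then $\omega=\Gamma'(0)^{1/2}H(0)$, and
$$D'=-WH,\qquad W=\Gamma'\chi^{-2}\big((\Gamma')^{-1/2}+\sqrt\alpha\,\chi\big)>0 .$$
By (5), $H\ge0$ on $\mathcal S$. By (4), $H'=-A+\gamma Q$, where
$$A=\tfrac12(\Gamma')^{-3/2}\,\mathbb EU_3^2=\tfrac12\kappa_3^2+o(1),\qquad Q=\sqrt\alpha+(\Gamma')^{-3/2}\,\mathbb EU_2^3\ge\sqrt\alpha .$$

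*The last support point.* Choose a constant $K_1>\sup A$, and let $t_*=\inf\{t:\gamma(t)>K_1\varepsilon\}$. This point belongs to $\mathcal S$. After it, $H'>0$, so $H>0$ and $D<0$. Hence $t_*=\max\mathcal S$.

It follows that $\gamma=\beta$ on $[t_*,T)$, and $T-t_*\le5\varepsilon/\beta$. On $[0,t_*)$ we have $\gamma\le K_1\varepsilon$. There, (4) and (11) give $Q'=O(1)$ and
$$A'=\tfrac12\kappa_4^2-\tfrac34\kappa_3^4+o(1).$$
Therefore, as measures on $(0,t_*)$,
$$H''=\big(\Delta/4+o(1)\big)\,dt+Q\,d\gamma. \tag{13}$$

*The first support point.* Since $\gamma=0$ before $t_0$,
$$H(0)=H(t_0)+\big(\tfrac12\kappa_3^2+o(1)\big)t_0. \tag{14}$$
On $[0,t_0]$ the function $\Gamma$ is convex, so $\Gamma(t_0)\ge t_0\Gamma'(0)$. Equation (6) gives $(1-\omega)^2t_0\le t_0-a^2$, whence
$$2\omega t_0\ge a^2. \tag{15}$$

Also, $D(t_0)=0$ and $D'(t_0)\le0$ imply
$$\Gamma(a^2)\ge\int_{a^2}^{t_0}\big(\Gamma'(t_0)-\Gamma'(t)\big)dt=\int_{a^2}^{t_0}(t-a^2)\,\Gamma''(t)\,dt .$$
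At least one of $\kappa_3,\kappa_4$ is nonzero, so (4) gives $\Gamma''(t)\ge ct$ on this interval. By (9), $\Gamma(a^2)=O((1+s)a^2)$. Thus $t_0\to0$ as $a\to0$, and $t_0=0$ at $a=0$.

*The case $\Delta<0$.* On a gap between two support points, (13) makes $H$ strictly concave. It is nonnegative at both ends, hence positive inside. Then $D$ decreases strictly across the gap, contrary to (5). So $\mathcal S=[t_0,t_*]$.

For small $a$ this interval is nondegenerate. As $D$ vanishes on it, $H(t_0)=0$. Equation (14) gives $\omega\to0$.

*The case $\Delta>0$.* Now $H$ is strictly convex on $[0,t_*]$, so $D$ has at most three zeros there. By (5), $D$ has zero integral between any two support points, and hence a further zero between them. Thus $|\mathcal S|\le2$.

Here $\kappa_3\ne0$, so (14) gives $\omega\ge ct_0$. With (15), this gives $\omega\ge c|a|$. It also proves the second lower bound when $t_0\ge T^{3/2}$.

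Suppose $t_0<T^{3/2}$. Then $\mathcal S=\{t_0,t_*\}$ and $d:=t_*-t_0=(1+o(1))T$. The function $H$ vanishes somewhere between these points, and $\chi$ varies by at most $K_1\varepsilon T$ there. Consequently $\sqrt\alpha\,\chi=1+o(1)$ and $W=(2+o(1))\alpha$ on $[t_0,t_*]$.

The conditions $D(t_0)=D(t_*)=\int_{t_0}^{t_*}D=0$ say that $H$ is orthogonal to affine functions under the weight $W$. By (13), $H$ is an affine function plus $(\Delta/8+o(1))(t-t_0)^2$. Since the weight is nearly constant, $H$ is close to a multiple of the second Legendre polynomial:
$$H(t)=\frac\Delta8\Big((t-t_0)^2-d(t-t_0)+\frac{d^2}6\Big)+o(T^2).$$
In particular, $H(t_0)=(1+o(1))\Delta T^2/48$. Equation (14) gives the remaining bounds. ∎

#### 4.1.4 Completion of the proof

By Lemma 3, $\Gamma'(0)^{1/2}=\Phi_{uu}(0,0)+O(\sqrt s|a|)$. Taylor expansion in Lemma 2 therefore gives, in the window,
$$\Lambda=s\sqrt\alpha\,(1-\omega)\big(1+O(\sqrt s|a|)\big), \tag{16}$$
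$$P_*(a)-P_*(0)\ge\frac{a^2}{2\chi(0)}\Big[s\sqrt\alpha\,(1-\omega)\big(1+O(\sqrt s|a|)\big)-1\Big]. \tag{17}$$

*Detection.* Let $(T,m)$ maximize $\mathcal V(\cdot,0,\cdot)$. When $\Delta>0$, Lemma 4 gives $\Delta T^2/48=(1+o(1))g$. Under either detection hypothesis, Proposition 5 makes the bracket in (17) positive for a small fixed $a\ne0$, uniformly in large $\beta$.

Since $\chi(0)\le5\varepsilon$, we get $\mathcal V(T,a,m)>\max\mathcal V(\cdot,0,\cdot)$. The left side is attained by Lemma 3, and $\mathcal V$ is a continuous upper bound everywhere. Near-maximizers therefore have $|a|$ bounded away from zero.

*Failure.* By Lemma 4, it suffices to consider $T=(2-\ell+o(1))\varepsilon$.

If $s\sqrt\alpha\le1$, then $s\le s_1$ for large $\alpha$. Lemma 2(3) gives $\Lambda\le1-a^2/(4T)$.

If $\Delta>0$ and $s\sqrt\alpha\le1+(1-\delta)g$, then $\omega\ge c|a|$ makes the error in (16) equal to $o(\omega)$. Together with $\omega\ge(1-o(1))g$, this gives $\Lambda\le1-\delta g/2$.

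In either case, integrate Lemma 2(2) and let $\beta\to\infty$. This shows that $\mathcal V(T,a,m)$ decreases strictly in $|a|$ on each side of zero. Every maximizer of $\mathcal V$ thus has $a=0$ and $T>0$, and its value is attained by Lemma 3. Compactness gives the random phase. ∎

### 4.2 The baseline case: proof of Theorem 2

There is no small parameter here, so we replace (13) by a one-dimensional inequality.

The Parisi equation preserves $\mathcal G$, by the maximum principle argument familiar from the GHS inequality [20]. Evenness, convexity and the Lipschitz bound are preserved. The function $h=\Phi_{uuu}$ vanishes at $u=0$ and solves
$$h_t+\tfrac12h_{uu}+\gamma\Phi_uh_u+3\gamma\Phi_{uu}h=0,$$
so it stays nonpositive for $u>0$. Gaussian smoothing also preserves $\mathcal G$.

**Lemma 6.** *Let $f\in\mathcal G$ be smooth, $F=f'$ and $b\ge0$. Let $u$ have density $p\propto e^{bf(u)-u^2/2}$. Put $V=\mathbb E[uF]$, $I=\mathbb EF^2$ and $J=\mathbb E(F')^2$. Then*
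$$I\le\tfrac\pi2V^2,\qquad J\ge3I-2V^2 .$$
*In particular, $I\ge V^2$ implies $JV^2\ge I^2$.*

*Proof.* Integration by parts gives $\sigma^2:=\mathbb Eu^2=1+bV\ge1$.

The logarithm of the ratio of $p$ to the $\mathcal N(0,\sigma^2)$ density is concave in $u^2$. The two laws have equal second moments. By the sign-change criterion, $u^2$ is therefore smaller than $\sigma^2z^2$ in convex order. Both $|u|$ and $uF(u)$ are concave in $u^2$. With $V_0=\mathbb E[zF(z)]$, we obtain
$$\mathbb E|u|\ge\sqrt{2/\pi},\qquad V\ge\sigma V_0,\qquad \mathbb Eu^4\le3\sigma^4. \tag{18}$$

As functions of $|u|$, $F/u$ decreases and $|F|$ increases. Chebyshev's association inequality under the weights $|u|p$ and $p$ gives
$$I\le V\,\frac{\mathbb E|F|}{\mathbb E|u|}\le\frac{V^2}{(\mathbb E|u|)^2}\le\frac\pi2V^2.$$
Under the probability density $u^2p/\sigma^2$, the mean of $F/u$ is $V/\sigma^2$. Pairing $F/u$ successively with the increasing functions $F^2$, $uF$ and $u^2$ gives
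$$\mathbb E[uF^3]\le(V/\sigma^2)^3\,\mathbb Eu^4\le3V^3/\sigma^2. \tag{19}$$

Let $\varphi$ be the standard normal density, and put $G=F\sqrt{p/\varphi}$. Since $G$ is odd, its Hermite expansion gives
$$\mathbb EG'(z)^2\ge3\,\mathbb EG(z)^2-2\big(\mathbb E[zG(z)]\big)^2 .$$
Here $\mathbb EG(z)^2=I$. Cauchy–Schwarz and (18) give $(\mathbb E[zG])^2\le V_0V\le V^2/\sigma$. Integration by parts gives
$$\mathbb EG'(z)^2=\mathbb E\big(F'+\tfrac b2F^2\big)^2=J+\tfrac b3\mathbb E[uF^3]-\tfrac{b^2}{12}\mathbb EF^4 .$$
Using (19) and $bV=\sigma^2-1$, we conclude that
$$J\ge3I-V^2\Big(\frac2\sigma+1-\frac1{\sigma^2}\Big)\ge3I-2V^2 .$$
Finally, $JV^2-I^2\ge(I-V^2)(2V^2-I)$. ∎

Fix a nonconstant $\psi\in\mathcal G$ and $T>0$. At inverse temperature $\beta$, smooth $\psi$ by a Gaussian of variance $1/\beta$. Then $\min P=\mathcal E_\psi+O(\beta^{-1/2})$.

We have $\psi(u)\ge cu-C$ for some $c>0$. Comparison gives $\Phi(0,u)\ge cu-C+c^2\chi(0)/2$. As $\min P$ is bounded,
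$$\chi(0)\le C\quad\text{uniformly in }a\text{ and }\beta. \tag{20}$$

**Lemma 7.** *Let $a_n\to0$ and $\beta_n\to\infty$. For the corresponding minimizers, $\partial_u^3\Phi_n(0,\cdot)$ is uniformly bounded, and*
$$\liminf_n\ \sqrt\alpha\,\chi_n(0)\,\partial_u^2\Phi_n(0,0)\ge1 .$$

*Proof.* Boundedness of the integral in (3) gives $\chi_n(T/2)\ge c$. By (20), $\gamma_n$ is bounded on $[0,3T/4]$. Interior parabolic estimates then bound each spatial derivative of $\Phi_n$ of positive order on $[0,T/2]$, uniformly in $n$. By (4), the functions $D_n'$ are uniformly Lipschitz there. By evenness, $D_n(0)\to0$.

Suppose that, along a subsequence,
$$\chi_n(0)\to\chi_0,\qquad \partial_u^2\Phi_n(0,0)\to C_0,\qquad \varkappa:=\alpha\chi_0^2C_0^2<1 .$$
Then $D_n'\le-c$ on a fixed interval $[0,c]$. This interval contains at most one support point, and that point tends to zero. Since $\gamma_n(T-)=\beta_n\to\infty$, there is a first support point $t_n>c$.

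Pass to a further subsequence such that $t_n\to t_1>0$, the constant value of $\gamma_n$ just before $t_n$ tends to $b\ge0$, and
$$\Phi_n(t_n,\cdot)-\Phi_n(t_n,0)\to f\in\mathcal G$$
locally uniformly. The first derivatives are bounded and converge almost everywhere.

On an interval of constant $\gamma$, the Cole–Hopf formula gives both $\Phi$ and the law of $X$ explicitly. Hence $\Gamma_n$ converges to the function $\Gamma$ of the problem on $[0,t_1]$ with coefficient $b$, terminal value $f$ and $X_0=0$. Also $\Gamma_n(t_n)\to\Gamma(t_1)$. In the limiting problem, $X_t$ has density proportional to $e^{b\Phi(t,u)-u^2/(2t)}$.

The equation $D_n(t_n)=0$ bounds $\int_{a_n^2}^{t_n}\chi_n^{-2}$, which forces $\chi_0-bt_1>0$. Passing to the limit in (5) gives
$$D(t)=\alpha\Gamma(t)-\frac t{\chi_0(\chi_0-bt)},\qquad D(t_1)=0,\qquad\int_0^{t_1}D\ge0 .$$
In particular, $f$ is nonconstant. Since $D(0)=0$ and $D'(0)<0$, we have $D(t')>0$ for some $t'<t_1$.

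Put $\Theta(t)=1/t-C_0^2/\Gamma(t)$. Then
$$D(t)>0\iff\Theta(t)>\frac{1-\varkappa}t+\frac{\varkappa b}{\chi_0}. \tag{21}$$
For $t<t_1$, apply Lemma 6 to $u\mapsto\Phi(t,\sqrt t\,u)$. Here $I=t\Gamma$ and $J=t^2\Gamma'$, while differentiating the Cole–Hopf formula gives $V=tC_0$. Thus $\Theta\ge0$ implies
$$\Theta'=C_0^2\Gamma'/\Gamma^2-t^{-2}\ge0 .$$
The right side of the inequality in (21) is positive and decreasing. That inequality holds at $t'$, so it also holds at $t_1$. This contradicts $D(t_1)=0$. ∎

*Proof of Theorem 2.* If $s\sqrt\alpha\le1$, Lemma 2(2, 3) and (20) show that $\mathcal E_\psi(T,a)$ decreases strictly in $|a|$.

If $s\sqrt\alpha>1$, take $\beta=a^{-6}$ and let $a\to0$. Lemmas 2(1) and 7 give
$$\mathcal E_\psi(T,a)-\mathcal E_\psi(T,0)\ge\frac{a^2}{2\chi(0)}\big(s\sqrt\alpha-1\big)-o(a^2)>0 .$$
This proves part 1.

For part 2, near-maximizers lie in a bounded ball. They are governed by
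$$\mathcal V_0(T,a)=\mathcal E_{\log\cosh}(T,a)-(\alpha+\lambda)T/2 .$$
The top eigenvalue of $N^{-1}\sum_ix_ix_i^\top$ tends to $\alpha+\lambda_c$ [4]. Since $\log\cosh\sqrt t$ is concave, for $T>0$ we have
$$\mathcal E_{\log\cosh}(T,a)\le\alpha\log\cosh\sqrt{(\alpha+\lambda_c)T/\alpha}<(\alpha+\lambda_c)T/2 .$$
This gives the undetected phase when $\lambda\ge\lambda_c$.

Suppose $\lambda<\lambda_c$. The data law is invariant under rotations of $\mathbb R^M$ fixing $(y_i)$. Hence the fourth powers of the entries of the top left singular vector sum to $O(1/M)$. Evaluate (2) at a small multiple of the top right singular vector, and use $\log\cosh u\ge u^2/2-u^4/12$. This gives $\max\mathcal V_0>0$. Every maximizer then has $T>0$, and part 1 decides whether $a=0$. ∎

### 4.3 Impact of labeled data

**Corollary 3.** *Under the hypotheses of Theorem 1 or Theorem 2(2), add to the objective the log-likelihood, divided by $N$, of $\lfloor\alpha_lN\rfloor$ independent labeled points. Let $\hat w$ be a global maximizer.*

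1. *In the detected phase, there is $c>0$ such that $|\hat w\cdot\theta|\ge c$ with probability tending to one, for every sufficiently small $\alpha_l$.*
2. *In the random phase, $|\hat w\cdot\theta|/|\hat w|\to0$ in probability as $N\to\infty$ and then $\alpha_l\downarrow0$.*

*Proof.* Up to a constant, the new term is a linear form in $(\mu-\mu_0,w)$ of norm $O(\sqrt{\alpha_l})$, plus a nonpositive quadratic form of norm $O(\alpha_l)$. The unlabeled objective confines the maximizers to a bounded set. They are therefore $O(\sqrt{\alpha_l})$-maximizers of the unlabeled objective. ∎

## 5 Conclusion

With abundant unlabeled data, the detection threshold of maximum likelihood is decided by the type of RSB in the uninformative part of the landscape. Under full RSB that part is marginally stable, and any signal above the spectral threshold attracts the maximizer. Under one-step RSB it has a positive stability margin, which the signal must overcome. For two clusters, the change occurs at $\rho(1-\rho)=1/\sqrt{24}$.

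Theorem 1 requires $\alpha\ge\alpha_0$, with $\alpha_0$ not made explicit, and it leaves out $\Delta=0$. The critical imbalance at moderate $\alpha$ remains open, as do mixtures whose centers span several directions. Our results describe global maximizers and do not give an algorithm for finding them.

## Appendix: Proof of Proposition 1

Write $w=a\theta/|\theta|+\sqrt{T-a^2}\,\sigma$ with $\sigma\perp\theta$ a unit vector, and rename the dimension of $\sigma$ as $N$. The partition function at inverse temperature $\beta$ has the form
$$Z=\int\exp\sum_iU(g_i\cdot\sigma+h_i)\,d\sigma .$$
Here $d\sigma$ is the uniform probability measure and $U(v)=\beta\psi(\sqrt{T-a^2}\,v)$. The $g_i$ are standard Gaussian, and the $h_i$ are i.i.d. and independent of them.

For a distribution function $\zeta$ on $[0,1]$, let $\phi_\zeta^U$ solve the Parisi equation on $[0,1]$ with coefficient $\zeta$ and terminal value $U$. Put
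$$\Psi(\zeta)=\mathbb E\phi^U_\zeta(0,h_1),\qquad \chi_\zeta(q)=\int_q^1\zeta,\qquad S(\zeta)=\frac12\int_0^1\Big(\frac1{\chi_\zeta}-\frac1{1-q}\Big)dq.$$
We prove
$$N^{-1}\mathbb E\log Z\to\min_\zeta\,[\alpha\Psi(\zeta)+S(\zeta)]. \tag{22}$$

This implies the proposition. After rescaling time, the right side is $\beta\min P$. The unnormalized objective is $O(N)$-Lipschitz in $\sigma$, so a cap of radius $1/\beta$ gives the stated error. Gaussian concentration and bounded differences give convergence in probability.

### A.1 Preliminaries

Take a Poisson number of samples, and add to the Hamiltonian the perturbation
$$s_N\sum_{j\ge1}2^{-j}\xi_jH_j(\sigma),\qquad s_N=N^{3/8},\qquad \xi_j\in[0,2].$$
The $H_j$ are independent Gaussian processes with covariance $(\sigma\cdot\sigma')^j$. These changes affect $\mathbb E\log Z$ by $o(N)$. All log-partition functions below have variance $O(N)$, by the usual concentration estimates. Brackets denote Gibbs averages.

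We use the following consequence of ultrametricity and of the characterization of Ruelle cascades [21, Chapters 1–2].

**(A)** Suppose random measures on unit spheres satisfy the Ghirlanda–Guerra (GG) identities asymptotically, and their overlap laws converge to $\zeta$. Then $\zeta$ is supported on $[0,1]$. For fresh Gaussian vectors $g_i$ and fixed $n$,
$$\mathbb E\log\Big\langle\exp\sum_{i\le n}f_i(g_i\cdot\sigma)\Big\rangle\to\sum_{i\le n}\phi_\zeta^{f_i}(0,0),$$
whenever each $f_i$ is Lipschitz or equals $-Kv^2/2$ with $K>0$.

We also need a monotonicity property.

**(B)** If the quantile functions $p,\tilde p$ of $\zeta,\tilde\zeta$ satisfy $\int_x^1(\tilde p-p)\ge-\delta$ for all $x$, then $\Psi(\tilde\zeta)\le\Psi(\zeta)+C_U\delta$.

To prove (B), interpolate linearly between the quantile functions, with intermediate quantile function $p_r$. The derivative of $\Psi$ is
$$-\frac12\int_0^1\Gamma_r(p_r(x))\,(\tilde p-p)(x)\,dx.$$
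The first factor is bounded, nonnegative and nondecreasing in $x$. Integration by parts gives the claim.

### A.2 Upper bound

We use a contact point argument of the kind introduced by Mourrat [22]. By approximation, it suffices to consider $\zeta$ with atoms $0=p_0<\dots<p_k<1$. Write $\zeta=m_l$ on $[p_{l-1},p_l)$, where $0<m_1<\dots<m_{k+1}=1$. Let $p$ be its quantile function, and put $c_l=1-\int_{m_l}^1p$.

Attach a Ruelle cascade with parameters $m_1,\dots,m_k$ and leaves $\mathfrak a$. Add the term
$$\sum_l\sqrt{Nt_l}\ z_{\mathfrak a|l}\cdot\sigma,$$
with independent standard Gaussian vectors at the vertices. Let $F(\tau,t,\xi)$ be the expected log-partition function with $\mathrm{Poisson}(\tau N)$ samples.

*No samples.* Put $\chi_l=\chi_\zeta(p_{l-1})$, $d_1=1/\chi_1$, $d_{l+1}=d_l+m_lt_l$ and $d=d_{k+1}\ge1$. Spherical averages of exponentials increase with the radius, so
$$\int e^{\sqrt NY\cdot\sigma}d\sigma\le\frac{e^{|Y|^2/(2d)}}{\mathbb P(|g_1|^2\ge dN)} .$$
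Set $e_1=1/m_1$ and $e_l=1/m_l-1/m_{l-1}<0$ for $2\le l\le k+1$. The cascade recursion gives
$$F(0,t,\xi)\le NB+\log d+o(N),\qquad 2B=d-1-\sum_le_l\log d_l .$$
Summation by parts gives $2S=\sum e_l\log\chi_l$ and $\sum e_l\chi_ld_l=d-\sum c_lt_l$. Hence
$$2B-2S-\sum_lc_lt_l=\sum_le_l\big(\chi_ld_l-1-\log(\chi_ld_l)\big)\le0, \tag{23}$$
because the term $l=1$ vanishes.

*The contact point.* Fix $\delta>0$. Over $\tau\in[0,\alpha]$, $t\ge0$ and $\xi\in[0,2]^{\mathbb N}$, maximize
$$F-\tau N\big(\Psi(\zeta)+(2C_U+1)\delta\big)-N\sum_l\Big(\frac{c_l}2+\delta\Big)t_l-4s_N^2\sum_j4^{-j}(\xi_j-1)^2. \tag{24}$$
The samples contribute $O(N)$. By (23), the maximum is attained with $t$ bounded. Since $0\le\partial_{\xi_j}F\le2s_N^24^{-j}\xi_j$, it has $\xi_j\in[1,4/3]$.

Maximality bounds the second-order increments of $F$ in $\xi_j$ by those of the penalty. This gives $\mathbb E\langle(H_j-\langle H_j\rangle)^2\rangle\le8$. Convexity and concentration, applied with an increment $N^{1/4}/s_N$ in $\xi_j$, give
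$$\mathbb E\big|\langle H_j\rangle-\mathbb E\langle H_j\rangle\big|=O_j(N^{1/4}).$$
Both fluctuations are $o(s_N)$. Gaussian integration by parts therefore yields the GG identities at the maximizers.

Pass to a subsequence with limiting overlap law $\tilde\zeta$ and quantile function $\tilde p$. The right derivative of (24) in $t_l$ is nonpositive, so
$$\mathbb E\big\langle(\sigma\cdot\sigma')\,\mathbf 1\{\mathfrak a|l=\mathfrak a'|l\}\big\rangle\ge\int_{m_l}^1p-2\delta .$$
By the invariance of cascades, the event in the indicator has probability $1-m_l$. Rearrangement gives $\int_x^1(\tilde p-p)\ge-2\delta$ at each $x=m_l$. This extends between these points by concavity, and below $m_1$ by $\tilde p\ge0$.

By (A) and (B),
$$N^{-1}\partial_\tau F\to\Psi(\tilde\zeta)\le\Psi(\zeta)+2C_U\delta.$$
Thus the maximizer has $\tau=0$ for large $N$, and (23) bounds (24) by $NS(\zeta)+o(N)$. Evaluating (24) at $\tau=\alpha$, $t=0$ and letting $\delta\downarrow0$ proves the upper bound in (22).

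### A.3 Lower bound

Remove the cascade, and average over independent $\xi_j$ uniform on $[1,2]$. The GG identities then hold asymptotically in mean over $\xi$ [21, Theorem 3.2].

Let $F_N(n)$ be the expected log-partition function in dimension $N$ with $\mathrm{Poisson}(n)$ samples. Let the brackets refer to dimension $N$ and $n=\alpha(N-1)$. Along any subsequence of $(N,\xi)$ to which (A) applies,
$$F_N(\alpha N)-F_N(n)\to\alpha\Psi(\zeta).$$

To remove one dimension, consider
$$I_K=\mathbb E\log\big\langle e^{-K(g\cdot\sigma)^2/2}\big\rangle .$$
By (A) and the explicit quadratic solution of the Parisi equation,
$$I_K\to-\frac12\int_0^1\frac{dq}{\chi_\zeta+1/K}.$$

Rotate $g$ to the last coordinate axis, and slice the sphere at $\sqrt N\sigma_N=v$. On such a slice, the overlap $r$ of the remaining unit vectors is replaced by $r+(1-r)v^2/N$. Gaussian interpolation and the bound on $U'$ show that the expected log-partition function of the slice is at least $F_{N-1}(n)-Cv^2-o(1)$.

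Apply Jensen's inequality to the law of $v$ tilted by $e^{-K|g|^2v^2/(2N)}$. Its normalization tends to $(1+K)^{-1/2}$, and its second moment tends to $(1+K)^{-1}$. Thus
$$F_N(n)+I_K\ge F_{N-1}(n)-\tfrac12\log(1+K)-C/K-o(1).$$

Combining the two increments gives
$$\liminf_N\big[F_N(\alpha N)-F_{N-1}(\alpha(N-1))\big]\ge\min_\zeta[\alpha\Psi+S_K]-C/K,$$
where
$$S_K(\zeta)=\frac12\int_0^1\Big(\frac1{\chi_\zeta+1/K}-\frac1{1-q+1/K}\Big)dq .$$
The increments are uniformly bounded below, so this bound survives averaging over $\xi$.

The functionals $S_K$ are continuous and increase to $S$. By compactness, the minima converge as $K\to\infty$. Summing the increments over $N$ proves the lower bound in (22). ∎

## References

1. X. Gu and T. Obuchi. Analysis of high-dimensional Gaussian labeled-unlabeled mixture model via message-passing algorithm. arXiv:2411.19553, 2024.
2. N. Barkai and H. Sompolinsky. Statistical mechanics of the maximum-likelihood density estimation. *Phys. Rev. E* 50, 1994.
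3. J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
4. F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.
5. T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore and L. Zdeborová. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. *Allerton*, 2016.
6. M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. *CAMSAP*, 2019.
7. G. Toulouse. On the mean field theory of mixed spin glass-ferromagnetic phases. *J. Physique Lett.* 41, 1980.
8. A. Javanmard, A. Montanari and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *PNAS* 113, 2016.
9. P. Lopatto. Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756, 2026.
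10. Y. R. Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479, 2026.
11. OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
12. H.-B. Chen and J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870, 2026.
13. F. Camilli, P. Contucci and E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618, 2026.
14. A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306, 2026.
15. M. Talagrand. Free energy of the spherical mean field model. *Probab. Theory Related Fields* 134, 2006.
16. W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.* 350, 2017.
17. A. Montanari and K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573, 2026.
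18. A. Auffinger and W.-K. Chen. On properties of Parisi measures. *Probab. Theory Related Fields* 161, 2015.
19. A. Jagannath and I. Tobasco. A dynamic programming approach to the Parisi functional. *Proc. Amer. Math. Soc.* 144, 2016.
20. R. S. Ellis, J. L. Monroe and C. M. Newman. The GHS and other correlation inequalities for a class of even ferromagnets. *Comm. Math. Phys.* 46, 1976.
21. D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.
22. J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. *Probab. Math. Phys.* 2, 2021.
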